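# The Price of Sparsity for Kernel Machines with a Reject Option

Claude

*Autonomous unpublished manuscript*

## Abstract

The double hinge loss was designed so that a classifier with a reject option is consistent and keeps few support vectors. We determine how much accuracy can be gained by keeping slightly more. We consider kernel machines with one real score, an unpenalized offset, a continuous kernel and a calibrated convex loss. The loss, the kernel and the regularization may all depend on the sample size $n$. Performance is measured in the worst case over bounded linear logistic models on the unit sphere, in any dimension between $16\log n$ and $\sqrt n$. Suppose that the expected fraction of support vectors may exceed the ideal fraction of the double hinge loss by $\gamma$, where $\gamma$ lies between $C/\log^2 n$ and a small constant. Then the best excess risk $\mathcal E$ satisfies

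$$\log(1/\mathcal E)\asymp\sqrt\gamma\,\log n+\log\log n .$$

This order is attained by a truncated likelihood with a Chebyshev polynomial link. The square root is due to the reject option: without it, and for $\gamma\ge C/\log n$, the same formula holds with $\gamma$ in place of $\sqrt\gamma$.

## 1 Introduction

A classifier that may abstain only has to compare the conditional probability of a class with two thresholds (Chow, 1970). Grandvalet et al. (2009) turned this remark into a design principle: match the likelihood at these thresholds, and let the loss vanish on confidently classified examples. Their double hinge loss, which extends that of Bartlett and Wegkamp (2008), is universally consistent and can discard training examples. We ask how far any other convex loss can improve on this combination of accuracy and sparsity.

Earlier work treats the two aims separately, or only in the limit. Yuan and Wegkamp (2010) study the consistency of convex losses with a reject option. Steinwart (2004) and Bartlett and Tewari (2007) compute limiting fractions of support vectors for fixed losses. The latter show that sparsity is lost wherever conditional probabilities are estimated, but this does not say whether sparsity harms the decisions themselves. Daniely et al. (2014) prove lower bounds for all kernels and all convex losses. Their problems are agnostic, and their bounds do not distinguish sparse losses from others.

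We find the rate of exchange between the two aims, up to constant factors in the exponent. The result concerns calibrated convex machines with one score and an offset, in the worst case over linear logistic models of dimension between $16\log n$ and $\sqrt n$. For small fixed $a>0$, an excess risk $n^{-a}$ costs $\Theta(a^2)\,n$ support vectors beyond the ideal count of the double hinge loss. Without a reject option, it costs $\Theta(a)\,n$. The difference arises because the ideal count already includes all patterns in the rejection region, so the loss can be reshaped there at no charge.

Section 2 states the problem and the main result. Section 3 constructs the new training criterion, and Section 4 proves the lower bound. Section 5 discusses the scope of these results.

## 2 Problem Setting and Main Result

Patterns lie on the unit sphere $\mathbb S$ of $\mathbb R^d$, labels are $\pm1$, and $\eta(x)=\mathrm P(Y=1\mid X=x)$. Misclassifying an example labeled $\pm1$ costs $c_\pm>0$, and rejecting it (action $0$) costs $r_\pm>0$. Chow's rule answers $+1$ if $\eta>p_+$, answers $-1$ if $\eta<p_-$, and rejects otherwise, where

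$$p_+=\frac{c_--r_-}{c_--r_-+r_+},\qquad p_-=\frac{r_-}{c_+-r_++r_-}.$$

We treat two cases together.

- In the *reject case*, $c_-r_++c_+r_-<c_-c_+$, so that $0<p_-<p_+<1$. We set $\nu=1/2$.
- In the *plain case*, $r_\pm=c_\pm/2$. Action $0$ then amounts to a fair coin toss, and $p_-=p_+$. We set $\nu=1$.

The conditional excess cost of an action $A$ over Chow's action $A^*$ is

$$\sum_{\pm}(c_\mp-r_\mp+r_\pm)\,|\eta-p_\pm|\;\mathbf 1\{\text{exactly one of }A,A^*\text{ equals }\pm1\}.\tag{1}$$

Let $\sigma(z)=1/(1+e^{-z})$ and $f_\pm=\sigma^{-1}(p_\pm)$, and fix $B\ge\max|f_\pm|+2$. The class $\mathcal P$ consists of all distributions, with any marginal on $\mathbb S$, such that

$$\eta(x)=\sigma(z(x)),\qquad z(x)=\beta+\langle w,x\rangle,\qquad|\beta|+\|w\|\le B .$$

**Machines** A loss is a pair of convex functions $\ell_\pm:\mathbb R\to[0,\infty)$, and we write $\ell_\eta=\eta\ell_++(1-\eta)\ell_-$. It comes with thresholds $\theta_-\le\theta_+$, which are equal in the plain case. A score $u$ yields $+1$ if $u>\theta_+$, yields $-1$ if $u<\theta_-$, and yields $0$ otherwise. The loss is *calibrated* if, for each $\eta\in(0,1)\setminus\{p_-,p_+\}$, the function $\ell_\eta$ has a minimizer and all its minimizers yield Chow's action.

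A *machine* consists of a calibrated loss, a continuous positive semidefinite kernel $k$ with Hilbert space $\mathcal H$, and a parameter $\lambda>0$. All three may depend on $n$ and $d$. Given $n$ independent examples, the machine returns a score $u=f+b$ that minimizes

$$\frac1n\sum_{i=1}^n\ell_{y_i}(f(x_i)+b)+\frac\lambda2\|f\|_{\mathcal H}^2,\tag{2}$$

together with dual variables satisfying

$$\alpha_i\in-\partial\ell_{y_i}(u(x_i)),\qquad\sum_i\alpha_i=0,\qquad n\lambda f=\sum_i\alpha_ik(x_i,\cdot).\tag{3}$$

Calibration makes $\ell_++\ell_-$ coercive, so a solution exists whenever both labels occur. Any measurable rule may choose among solutions, and the output is arbitrary if there is none. The *support vectors* are the examples with $\alpha_i\ne0$.

**The Ideal Fraction** Define

$$S(\eta)=\min\Big\{1,\ \frac{\eta}{p_-},\ \frac{1-\eta}{1-p_+}\Big\}.$$

For symmetric thresholds, $\mathrm E\,S(\eta(X))$ is the limiting fraction found by Bartlett and Tewari (2007). For $p_\pm=1/2$ it is twice the Bayes error, as in Steinwart (2004).

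To see its role, take a sample that repeats one pattern, with a fraction $\eta\in(p_+,1)$ of positive labels. The set of $\eta'$ for which the returned score minimizes $\ell_{\eta'}$ is an interval. By calibration, it lies in $[p_+,1]$. Hence no negative example is discarded. By (3), the score is also optimal for the support vectors alone, so at least a fraction $p_+$ of them are positive. Every machine therefore keeps at least $nS(\eta)$ examples. The double hinge loss attains this count up to rounding.

We judge a machine by its excess risk and its *overhead*:

$$\mathcal E=\sup_{\mathcal P}\ \mathrm E\,[R-R^*],\qquad\Gamma=\sup_{\mathcal P}\Big(\frac{\mathrm E\,\#\{i:\alpha_i\neq0\}}{n}-\mathrm E\,S(\eta(X))\Big).$$

Here $R$ is the expected cost of the learned rule, and $R^*$ is that of Chow's rule. Throughout, $c$ and $C$ denote positive constants that may change from line to line, $\gamma_0$ is a sufficiently small constant, and $n\ge n_0$. All of these constants depend only on the costs and on $B$.

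**Theorem 1.** *Let $16\log n\le d\le\sqrt n$ and $C(\log n)^{-1/\nu}\le\gamma\le\gamma_0$. Then*

$$\Big(\frac{n^{-\gamma^\nu}}{\log n}\Big)^{C}\ \le\ \inf_{\text{machines with }\Gamma\le\gamma}\mathcal E\ \le\ C\,\frac{n^{-c\gamma^\nu}}{(\log n)^{1/\nu}} .$$

Thus, for small fixed $a$ and large $n$, the least overhead compatible with $\mathcal E\le n^{-a}$ is of order $a^{1/\nu}$. With vanishing overhead, every rate $n^{-o(1)}$ is attainable, and no polynomial rate is. Theorem 1 follows from Theorems 2 and 3 below.

## 3 Training Criterion

A sparse loss has an optimal score that is constant when $\eta$ is large, and again when $\eta$ is small. We choose the loss so that this score is very close to a polynomial in $z$ of degree $O(\log n)$.

Let $K=\lfloor c_0\log n\rfloor$ for a small constant $c_0$, let $\delta=K^{-1/\nu}$, and let $\delta\le h\le1$. Put $z_\pm=f_\pm\pm h$ and $q_\pm=\sigma(z_\pm)$, and call $[z_-,z_+]$ the *band*. With $T_K$ the Chebyshev polynomial of degree $K$, define

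$$\xi(z)=\frac{(z-z_-)(z-z_+)}{4B^2},\qquad Q(z)=\Big(\frac{1-T_K(1-\xi(z))}{K^2\,\xi(z)}\Big)^2,\qquad G(z)=\int_{-B}^zQ .$$

Then $G$ is an increasing polynomial of degree at most $4K$. Let $U=G(B)$, and let $\pi(u)$ be $\sigma(G^{-1}(u))$ clipped to $[q_-,q_+]$. The loss and its thresholds are

$$\ell_+(u)=\int_{\min(u,U)}^{U}(1-\pi),\qquad\ell_-(u)=\int_0^{\max(u,0)}\pi,\qquad\theta_\pm=G(f_\pm).\tag{4}$$

Both functions are convex and 1-Lipschitz. The derivative of $\ell_\eta$ is $\pi-\eta$ on $(0,U)$, is negative below $0$, and is positive above $U$. Hence the loss is calibrated. An optimal score is $0$, $G(z)$ or $U$, according as $z$ lies below, in or above the band.

**Theorem 2.** *Let $d\le\sqrt n$. There is a continuous kernel with $k(x,x)\le C\log n$ for which the loss (4), with $\lambda=n^{-1/4}$ and a suitable choice of dual solution, gives*

$$\Gamma\le Ch,\qquad\mathcal E\le C\delta\,e^{-cKh^\nu}.$$

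Taking $h=\gamma/C$ yields the upper bound of Theorem 1.

*Proof.* **Step 1: the polynomial.** Let $t$ be the distance from $z\in[-B,B]$ to $\{z_-,z_+\}$. Then $|\xi(z)|\ge ct^{2\nu}$. Indeed, the distance to the farther endpoint is at least $t$, and in the reject case it is also at least $(f_+-f_-)/2$.

Outside the band, $\xi\in[0,1]$. Writing $1-\xi=\cos\phi$ gives

$$Q=\Big(\frac{\sin(K\phi/2)}{K\sin(\phi/2)}\Big)^4\le\min\Big\{1,\frac4{K^4\xi^2}\Big\}\le C\frac{\delta^2}{t^2}.$$

By integration,

$$t\,(U-G(z))\le C\delta^2\quad(z\ge z_+),\qquad t\,G(z)\le C\delta^2\quad(z\le z_-).\tag{5}$$

Inside the band, write $1-\xi=\cosh\phi$, so that $\phi\ge\sqrt{|\xi|}$. Then $Q^{1/4}=K^{-1}\sum_{j=0}^{K-1}e^{(K-1-2j)\phi/2}$. Consequently,

$$Q\ge1\ \text{ on the band},\qquad Q\ge Q_0:=\max\{1,ce^{cKh^\nu}\}\ \text{ within }h/2\text{ of }f_\pm.\tag{6}$$

In particular, $U\ge2h$.

**Step 2: the kernel.** On the complex disk of radius $B$ we have $|G|\le C^K$. By Cauchy's estimates, for $c_0$ small, the absolute values of the coefficients of $s\mapsto G(\beta+\|w\|s)$ sum to at most $n^{1/32}$. Likewise $U\le n^{1/32}$.

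Take a net $\mathcal N$ of $\mathbb S$ with radius $n^{-1/8}/(8K)$ and $\log|\mathcal N|\le Cd\log n$. For each $j\le4K$, apply the lemma of Johnson and Lindenstrauss (1984) to the unit vectors $x^{\otimes j}$, $x\in\mathcal N$. It gives vectors $\psi_j(x)$, of dimension at most $Cdn^{1/4}\log n$, such that

$$|\langle\psi_j(x),\psi_j(x')\rangle-\langle x,x'\rangle^j|\le n^{-1/8}\qquad(x,x'\in\mathcal N).$$

Replace $\psi_j$ by its average under a continuous partition of unity subordinate to the balls of the net, and set $k(x,x')=\sum_j\langle\psi_j(x),\psi_j(x')\rangle$. This kernel has rank at most $n^{4/5}$, and $k(x,x)\le C\log n$.

For every unit vector $e$ and every $j\le4K$, the function $\langle e,\cdot\rangle^j$ is uniformly within $2n^{-1/8}$ of a function of norm at most $2$. Hence, for every distribution in $\mathcal P$, some $g\in\mathcal H$ satisfies

$$\|g\|_{\mathcal H}\le2n^{1/32},\qquad\sup_x|g(x)-G(z(x))|\le n^{-1/16}.\tag{7}$$

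**Step 3: the surrogate risk.** Comparison with the zero score gives $\|f\|_{\mathcal H}\le\sqrt{2U/\lambda}\le2n^{9/64}$. Let $[u]$ denote $u$ clipped to $[0,U]$. Clipping increases neither loss, and it changes neither $\pi(u)$ nor the action.

Every function $[f+b]$ is obtained with some offset of size at most $U+\sup|f|$. Symmetrization and contraction (Bartlett & Mendelson, 2002) therefore apply to any fixed function of $(x,y,[u(x)])$ that is $C$-Lipschitz in its last argument and bounded by $Cn^{1/32}$. Uniformly over the above $f$ and all $b$, its empirical and true means differ by at most $n^{-1/3}$ in expectation.

Let $\rho_\eta(u)=\ell_\eta(u)-\min\ell_\eta$. In the band, $\rho_\eta(G(z))=0$. Above it, $\rho_\eta(G(z))=(\eta-q_+)(U-G(z))\le C\delta^2$ by (5), and the same bound holds below it. Comparing the solution of (2) with $g$, we obtain

$$\mathrm E\,\rho_{\eta(X)}([u(X)])\le C\delta^2+n^{-1/16}+\tfrac\lambda2\|g\|^2_{\mathcal H}+n^{-1/3}\le C\delta^2.\tag{8}$$

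**Step 4: the excess risk.** Let $\bar z$ and $\hat z$ be $z$ and $G^{-1}(u)$, each clipped to the band, and let $I$ be the interval between them. Integrating $\pi-\eta$ and changing variables gives

$$\rho:=\rho_\eta([u])\ \ge\ \int_I|\sigma(s)-\sigma(z)|\,Q(s)\,ds\ \ge\ c\int_I|s-z|\,Q(s)\,ds.\tag{9}$$

Suppose that the term of (1) for $p_+$ is nonzero, and now let $t=|z-f_+|$. Then $I$ contains the segment of length $\min(t,h)/2$ that starts at $f_+$ and points toward $z$. By (6) and (9), $\rho\ge cQ_0t\min(t,h)$, so

$$t\le C\sqrt{\rho/Q_0}+C\rho/(Q_0h).$$

The same argument applies at $p_-$. Now (1), (8), Jensen's inequality and $h\ge\delta$ give $\mathcal E\le C\delta/\sqrt{Q_0}$, as claimed.

Since $Q\ge1$ on the band, (9) also gives $\rho\ge c(\hat z-\bar z)^2$. With $\bar\eta=\sigma(\bar z)$, it follows that

$$\mathrm E\,|\pi(u(X))-\bar\eta(X)|\le C\delta.\tag{10}$$

**Step 5: the support vectors.** The solutions $\alpha$ of (3) form a polytope, cut out of a box by at most $n^{4/5}+1$ independent equations. Choose a vertex. All but $n^{4/5}+1$ of its coordinates are endpoints of their intervals.

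Write $\alpha_i=\mathbf 1\{y_i=1\}-\pi(u(x_i))-\Delta_i$. By (4), $-q_-\le\Delta_i\le1-q_+$. At an endpoint, either $\Delta_i=0$ or $\alpha_i=0$. Define

$$\omega(x)=\frac{G(z(x))}{U}\,\frac1{1-q_+}-\Big(1-\frac{G(z(x))}U\Big)\frac1{q_-}.$$

Then $\omega(x_i)\Delta_i\le1$, so at least $\sum_i\omega(x_i)\Delta_i-n^{4/5}-1$ examples are discarded. By (3) and (7),

$$\Big|\frac1n\sum_i\omega(x_i)\alpha_i\Big|\le\frac CU\big(\lambda\|f\|_{\mathcal H}\|g\|_{\mathcal H}+n^{-1/16}\big)\le\delta .$$

By Step 3 and (10), the expected fraction of discarded examples is therefore at least $\mathrm E[\omega(\eta-\bar\eta)]-C\delta$. Finally, (5) and $U\ge2h$ give

$$\omega\,(\eta-\bar\eta)\ \ge\ \frac{(\eta-q_+)_+}{1-q_+}+\frac{(q_--\eta)_+}{q_-}-C\frac{\delta^2}h\ \ge\ 1-S(\eta)-Ch .$$

Hence $\Gamma\le Ch$. □

**Relation to Earlier Losses** Formula (4) is a composite loss in the sense of Reid and Williamson (2010). With an affine link in place of $G$, it is essentially the truncated likelihood of Hérault and Grandvalet (2007). Approximating a transfer function by a polynomial of controlled kernel norm follows Shalev-Shwartz et al. (2011). The new ingredient is to build the polynomial into the loss, so that the decision thresholds fall where it is exponentially steep.

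## 4 A Lower Bound for All Machines

**Theorem 3.** *Let $d\ge16\log n$ and $(\log n)^{-1/\nu}\le\gamma\le\gamma_0$. Every machine with $\Gamma\le\gamma$ satisfies*

$$\mathcal E\ge\big(n^{-\gamma^\nu}/\log n\big)^C,$$

*and its loss $\ell_+$ has a smallest minimizer $u_0$. In the reject case, if moreover the loss is 1-Lipschitz and*

$$\max_xk(x,x)/(n\lambda)\le n^{-1/4}(u_0-\theta_+),\tag{11}$$

*then $\mathcal E\ge c\,n^{-C\sqrt\gamma}/\log^2n$.*

Condition (11) holds for the machine of Theorem 2. It also holds eventually for a fixed loss with $u_0>\theta_+$, uniformly bounded kernels and $n\lambda^2\to\infty$.

The proof first normalizes the loss. It then shows that the kernel either fits label noise, or is too rigid to leave the constant score $u_0$ near the threshold.

### 4.1 Normalizing the Loss

Take a single pattern with $\eta=p_++2\gamma$. Here $S(\eta)\le1-2\gamma$, so the machine discards some example with probability at least $\gamma$. By Hoeffding's inequality, it does so on some sample whose fraction $q$ of positive labels lies in $(p_+,p_++3\gamma]$. As seen in Section 2, the discarded example is positive. The score $u_0$ returned on this sample therefore satisfies

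$$u_0>\theta_+,\qquad u_0\text{ minimizes both }\ell_+\text{ and }\ell_q.\tag{12}$$

In the plain case, the symmetric argument gives a minimizer $u_1<\theta_+$ of $\ell_-$. Exchanging the labels if necessary, we assume that $u_0-\theta_+\ge\theta_+-u_1$. The hypothesis $\Gamma\le\gamma$ is not used again.

By (12), there is a number $s_0$ with $-(1-q)s_0\in\partial\ell_+(u_0)$ and $qs_0\in\partial\ell_-(u_0)$. If $s_0\le0$, neither loss could be reduced by moving below $u_0$. Then $u_0$ would minimize $\ell_\eta$ for some $\eta<p_+$ other than $p_-$, contrary to calibration. So $s_0>0$, and $u_0$ is the smallest minimizer of $\ell_+$.

Put $m=u_0-\theta_+$, and change variables:

$$v=\frac{u_0-u}m,\qquad L_\pm(v)=\frac{\ell_\pm(u)-\ell_\pm(u_0)}{s_0m}.$$

Also multiply the kernel by $s_0/(n\lambda m)$. In the new space, with feature map $\Phi$, the machine minimizes

$$\sum_iL_{y_i}(v(x_i))+\tfrac12\|f\|^2\qquad\text{over }v=f+b.\tag{13}$$

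It answers $+1$ exactly when $v<1$. Write $L_\eta=\eta L_++(1-\eta)L_-$, and let $g_\pm$ be any subgradients of $L_\pm$ at $v$. We need three facts.

**(a)** We have $L_\pm(0)=0$, $L_+(v)\ge(1-q)v_+$ and $L_-(v)\ge-qv$. Hence $g_+\ge1-q$ and $g_-\ge-q$ for $v>0$, while $g_+\le0$ and $g_-\le-q$ for $v<0$.

**(b)** For $v<1$ and $0\le\eta\le p_+$, we have $g_+\le1/p_+$ and $\eta g_++(1-\eta)g_-\le-c(p_+-\eta)$.

To prove (b), let $\eta\uparrow p_+$ in the calibration condition. This shows that $L_{p_+}$ is nonincreasing on $v\le1$, so $p_+g_++(1-p_+)g_-\le0$. Together with (a), this gives $g_+\le1/p_+$ and $g_-\le-c$ on $(0,1)$. Both bounds extend to all $v<1$ by convexity. Finally,

$$\eta g_++(1-\eta)g_-=\frac\eta{p_+}\big(p_+g_++(1-p_+)g_-\big)+\frac{p_+-\eta}{p_+}\,g_- .$$

**(c)** In the plain case, $L_-\ge-2$. This follows from (a), because $L_-$ is minimized at some $v\le2$.

### 4.2 Extrapolation and Two Kinds of Kernels

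We now redefine $K$ and $h$. Let $K=\lceil7\log n\rceil$ and $h=6\gamma/\sigma'(B)$, so that $h\ge24\gamma$. We take $\gamma_0$ small enough that $h\le1/40$. Norms of measures are total variations.

**Lemma 1.** *There are signed measures $\tau_1$ on $[-\frac1{20},-h]$ and $\tau_2$ on $[-\frac1{20},\frac1{20}]$ such that*

$$\phi(h)=\int\phi\,d\tau_1+\int\phi\,d\tau_2$$

*for all polynomials $\phi$ of degree at most $K$, with $\|\tau_1\|\le\Lambda$. In the reject case, $\Lambda=e^{CK\sqrt h}$ and $\tau_2=0$. In the plain case, $\Lambda=(e^{Kh}/h)^C$ and $\|\tau_2\|\le h^2$.*

*Proof.* Let $M_1$ and $M_2$ be the maxima of $|\phi|$ on the two intervals. The extremal property of Chebyshev polynomials gives $|\phi(h)|\le T_K(1+Ch)M_1\le e^{CK\sqrt h}M_1$.

For the plain case, Bernstein's ellipse bound gives $|\phi|\le e^{CKh}M_2$ on the complex disk of radius $2h$. Apply the two-constants theorem (Ransford, 1995) in this disk, slit along $[-2h,-h]$. By scale invariance, there is an absolute $\vartheta\in(0,1)$ such that

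$$|\phi(h)|\le M_1^\vartheta\,(e^{CKh}M_2)^{1-\vartheta}\le(e^{CKh}/h^2)^{(1-\vartheta)/\vartheta}M_1+h^2M_2 .$$

In both cases, the Hahn–Banach and Riesz theorems supply the measures. □

Set

$$\varepsilon=\frac h{\Lambda\log^2n},\qquad M=\lfloor n\varepsilon^5\rfloor,\qquad\kappa=\varepsilon^8,\qquad N=\lfloor n\varepsilon^{17}\rfloor .$$

Then $\log(1/\varepsilon)\le C(\gamma^\nu\log n+\log\log n)$. For $\gamma_0$ small, this gives $\varepsilon\ge n^{-1/34}$. For the first claim of Theorem 3, it suffices to prove $\mathcal E\ge c\,\varepsilon^{17}$.

Fix a point $a_0\in\mathbb S$, and put $\varphi(x)=\Phi(x)-\Phi(a_0)$.

**Lemma 2.** *At least one of the following holds.*

*(Flexible) There are $N$ points $x_j$ such that $\|\sum_jF_j\varphi(x_j)\|^2\ge\frac\kappa8\sum_jF_j^2$ for all $F\in\mathbb R^N$.*

*(Rigid) There are fewer than $8N$ points $a_j$, and continuous maps $\chi_j$ and $\varphi^\perp$, such that for all $x\in\mathbb S$,*

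$$\varphi(x)=\sum_j\chi_j(x)\varphi(a_j)+\varphi^\perp(x),\qquad\sum_j\chi_j(x)^2+\frac{\|\varphi^\perp(x)\|^2}\kappa\le3 .$$

*Proof.* Among lists $Z=(a_j)$ of at most $8N$ points, maximize $4^{-|Z|}\det(I+\mathbf G_Z/\kappa)$, where $\mathbf G_Z$ is the Gram matrix of the $\varphi(a_j)$. A maximizer exists by compactness.

Suppose that $|Z|<8N$, and let $D=\kappa I+\sum_j\varphi(a_j)\otimes\varphi(a_j)$. Appending $x$ multiplies the determinant by $1+\langle\varphi(x),D^{-1}\varphi(x)\rangle$, so this inner product is at most $3$. The rigid alternative then holds with $\chi_j(x)=\langle\varphi(a_j),D^{-1}\varphi(x)\rangle$ and $\varphi^\perp(x)=\kappa D^{-1}\varphi(x)$.

Suppose that $|Z|=8N$. Deleting a point cannot increase the criterion, so each diagonal entry of $(I+\mathbf G_Z/\kappa)^{-1}$ is at most $1/4$. Taking the trace shows that at least $4N$ eigenvalues of $\mathbf G_Z$ exceed $\kappa$. Thus $\mathbf G_Z\succeq\kappa\Pi$ for an orthogonal projection $\Pi$ of rank $4N$.

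We now use the restricted invertibility theorem of Bourgain and Tzafriri, in the form proved by Spielman and Srivastava (2012). It states that an $l\times l$ orthogonal projection of rank $r$ has a principal submatrix of order $\lfloor r/4\rfloor$ whose eigenvalues are all at least $r/(4l)$. This gives the flexible alternative. □

### 4.3 Flexible Kernels Follow the Noise

Let $X$ be uniform on the $N$ points of the flexible alternative. Put $\mu=n/N$ and $\eta\equiv p_++\mu^{-1/2}$. This distribution is in $\mathcal P$. Note that $\mu\ge\log^2n$ and $\kappa\sqrt\mu\ge\log n$.

At $x_j$, let $n_j$ be the number of examples, $\hat\eta_j$ their fraction of positive labels, and $v_j$ the score. Let $F_j\in n_j\partial L_{\hat\eta_j}(v_j)$ be the sum of the subgradients in the optimality conditions of (13). Then

$$\sum_jF_j=0,\qquad f=-\sum_jF_j\varphi(x_j).$$

With probability at least $1/2$, the sample is *typical*: for all $j$, we have $\mu/2\le n_j\le2\mu$ and $p_+/2\le\hat\eta_j\le(1+p_+)/2$.

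Call $j$ *held* if some relabeling of the examples at $x_j$, with positive fraction at most $p_+-\mu^{-1/2}$, leads the machine to answer $+1$ at $x_j$. This property does not depend on the actual labels at $x_j$.

**Held Points Have Negative Subgradients** Consider a typical sample and a held index $j$. Mark quantities for the relabeled sample by primes. Then $v_j'<1$, and (b) gives $F_j'\le-c\sqrt\mu$.

For $i\ne j$, convexity gives $(F_i-F_i')(v_i-v_i')\ge0$. The sum of these products over all $i$, including $j$, is $-\|f-f'\|^2$. Hence

$$(F_j-F_j')(v_j'-v_j)\ \ge\ \|f-f'\|^2\ \ge\ \tfrac\kappa8(F_j-F_j')^2 .$$

If $v_j\ge0$, this implies $F_j\le F_j'+8/\kappa$. If $v_j<0$, then (a) gives $F_j\le-c\mu$. In both cases, $F_j\le-c_1\sqrt\mu$ for a constant $c_1>0$.

**Counting the Exceptions** Let $J$ be the set of held indices with $v_j<1$, and let $C_1=2/\min(p_+,1-p_+)$. Let $t$ be the smallest $v_j$ among indices with $F_j>C_1n_j$. If there is no such index, let $t=\max\{1,v_1,\dots,v_N\}$. By (b), $t\ge1$. We bound the terms of the identity $\sum_jF_j(t-v_j)=\|f\|^2$.

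- If $j\in J$, the term is at most $-c_1\sqrt\mu\,(t-1)$.
- If $v_j>t$, one loss has slope above $C_1$ at $v_j$, and the other has slope at least $-1$. So $F_j\ge0$, and the term is nonpositive.
- If $v_j<0$, then $F_j\le0$, and the term is nonpositive.
- Every other term is at most $2C_1\mu t$.

On the other hand, $\|f\|^2\ge\frac\kappa8c_1^2\mu|J|\ge c_1\sqrt\mu\,|J|$. Combining these bounds gives

$$c_1\sqrt\mu\;t\,|J|\le2C_1\mu\,t\,(N-|J|).$$

Therefore $N-|J|\ge cN/\sqrt\mu$ on every typical sample.

**From Exceptions to Errors** An index outside $J$ is either decided wrongly or not held. Condition on the patterns and on the labels away from $x_j$. Suppose that $j$ is not held and that $\mu/2\le n_j\le2\mu$. By the Berry–Esseen theorem, $\hat\eta_j\le p_+-\mu^{-1/2}$ with probability at least $c$, and the machine then errs at $x_j$.

The expected number of wrongly decided points is thus at least $cN/\sqrt\mu$. By (1), each has conditional excess cost at least $c/\sqrt\mu$. Hence $\mathcal E\ge c/\mu\ge c\,\varepsilon^{17}$.

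### 4.4 Rigid Kernels Miss the Threshold

For a unit vector $e$, define

$$s(x)=\langle e,x\rangle-\tfrac34,\qquad\eta(x)=\sigma(f_+-s(x)).$$

This model is allowed in $\mathcal P$. By the choice of $h$,

$$\eta\ge q+3\gamma\ \text{ where }s\le-h,\qquad p_+-h/4\le\eta\le p_+-6\gamma\ \text{ where }s=h.\tag{14}$$

We shall express the mean score on the level $s=h$ through scores that the loss keeps under control.

**Choosing the Direction** Lift the signed measure $\delta_h-\tau_1-\tau_2$ to a measure $\tau_e$ on $\mathbb S$, by spreading the mass at each value of $s$ uniformly over that level set. Here $\delta_h$ is the unit mass at $h$.

Averaging a spherical harmonic $Y$ of degree $j$ over $\{\langle e,x\rangle=t\}$ gives $P_j(t)Y(e)$. The Legendre polynomial $P_j$ has degree $j$ and satisfies

$$P_j(t)=\mathrm E\big(t+i\sqrt{1-t^2}\,V\big)^j,$$

where $V$ is one coordinate of a uniform unit vector in $\mathbb R^{d-1}$ (Atkinson & Han, 2012). A coordinate of a uniform unit vector in $\mathbb R^l$ exceeds $1/2$ with probability at most $e^{-l/8}$. So, for $|t|\le4/5$ and $j>K$,

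$$|P_j(t)|\le0.73^{\,j/2}+2e^{-(d-1)/8}\le1/n .$$

Harmonics of degree at most $K$ are annihilated by $\tau_e$, by Lemma 1.

The map $\Psi=(1,(\chi_j)_j,\varphi^\perp/\sqrt\kappa)$ has norm at most $2$, and $\|\tau_e\|\le3\Lambda$. For uniform $e$, Parseval's identity, applied to each coordinate of $\Psi$, yields

$$\mathrm E_e\Big\|\int\Psi\,d\tau_e\Big\|^2\le36\Lambda^2/n^2 .$$

Replace each nonzero component of $\tau_e$ (there are at most three) by its unbiased Monte Carlo estimate, using $M$ independent points drawn from its normalized absolute value. Call the result $\hat\tau$. Then $\mathrm E\|\int\Psi\,d\hat\tau\|^2\le16\Lambda^2/M$. Moreover, with probability at least $1-8N/n^2$, we have $\langle e,a_j\rangle\le1/2$ for all $j\ge0$. We can therefore fix $e$ and distinct sampled points, none equal to an $a_j$, such that

$$\Big\|\int\Psi\,d\hat\tau\Big\|\le\frac{8\Lambda}{\sqrt M},\qquad s(a_j)\le-h\ \text{ for all }j\ge0 .$$

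Every score $v=f+b$ satisfies

$$v(x)=v(a_0)+\sum_j\chi_j(x)\big(v(a_j)-v(a_0)\big)+\langle f,\varphi^\perp(x)\rangle .$$

Integrate this identity against $\hat\tau$. By the Cauchy–Schwarz inequality, the coefficients of the values $v(a_j)$, $j\ge0$, have total size at most $(1+2\sqrt{8N})\,8\Lambda/\sqrt M\le\Lambda$. Let $x_1,\dots,x_M$ now denote the points drawn on the level $s=h$. We obtain

$$\frac1M\sum_{i=1}^Mv(x_i)=\int v\,d\tau+\int v\,d\tau'+\langle f,\zeta\rangle\qquad\text{for all }v=f+b,\tag{15}$$

with the following properties.

- The measure $\tau$ has at most $2M$ atoms, all with $s\le-h$, and $\|\tau\|\le2\Lambda$.
- In the reject case, $\tau'=0$. In the plain case, $\tau'$ has at most $M$ atoms, each of absolute mass at most $h^2/M$.
- The vector $\zeta$ satisfies $\|\zeta\|^2\le64\kappa\Lambda^2/M$.

**Choosing the Distribution** Let $A=6h/\gamma$, which is a constant. Give weight $1/M$ to each $x_i$, weight $A(|\tau\{x\}|+1/M)$ to each atom $x$ of $\tau$, and weight $Ah^2/M$ to each atom of $\tau'$. The total weight $W$ lies in $[1,6A\Lambda]$. Let $X$ follow the normalized weights, and put $n'=n/W$.

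Each point has expected count at least $nh^2/(MW)\ge c\,\varepsilon^{-3}\ge c\,\gamma^{-2}\log^2n$. By the Chernoff and Hoeffding bounds, the following event has probability at least $1/2$: every count is within a factor of $2$ of its mean, and every positive fraction $\hat\eta$ is within $\gamma$ of $\eta$. We work on this event.

**Bounding the Solution** By (a), $L_{\hat\eta}(v)\ge(\hat\eta-q)v$ for $v\ge0$, and $L_{\hat\eta}(v)\ge c|v|$ for $v<0$. Using (14), and taking $\gamma_0$ small, we bound the three groups of terms in (13).

- At an atom of $\tau$, $L_{\hat\eta}(v)\ge\gamma|v|$. These atoms contribute at least $3n'h\int|v|\,d|\tau|$.
- At an atom of $\tau'$, facts (a) and (c) give $L_{\hat\eta}(v)\ge\gamma|v|-2$. These atoms contribute at least $3n'h\int|v|\,d|\tau'|-4n'Ah^2$.
- At $x_i$, we have $\hat\eta-q\ge-h$. This point contributes at least $(n'h/M)\big(v(x_i)_+-3v(x_i)\big)$.

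The constant score $v\equiv0$ has objective value $0$, so the minimum of (13) is nonpositive. Adding the three bounds and using (15), we find that the solution satisfies

$$0\ \ge\ n'h\Big(\frac1M\sum_iv(x_i)_+-4Ah-3\langle f,\zeta\rangle\Big)+\frac12\|f\|^2 .$$

Completing the square gives

$$\frac1M\sum_iv(x_i)_+\ \le\ 4Ah+\tfrac92\,n'h\|\zeta\|^2\ \le\ 4Ah+C\varepsilon\ \le\ \tfrac12 .$$

Hence the machine answers $+1$ on at least half of the points $x_i$, although $\eta\le p_+-6\gamma$ there. By (1),

$$\mathcal E\ge c\gamma/W\ge ch/\Lambda\ge c\,\varepsilon.\tag{16}$$

Together with Section 4.3, this proves the first claim of Theorem 3.

For the second claim, a 1-Lipschitz loss has $s_0\le2$. Condition (11) then gives $\|\varphi(x)\|^2\le8n^{-1/4}\le3\kappa$ for all $x$. The rigid alternative thus holds with an empty list, and (16) gives $\mathcal E\ge c\gamma e^{-CK\sqrt\gamma}\ge c\,n^{-C\sqrt\gamma}/\log^2n$. □

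**Relation to Earlier Lower Bounds** Averaging over directions to reduce a kernel to low-degree polynomials is the method of Daniely et al. (2014). They also separate kernels that shatter a large set from kernels close to a low-dimensional subspace, and control that subspace with auxiliary points. Lemma 2 is a variant of this idea, related to the volumetric spanners of Hazan and Karnin (2016). Their learners are assumed to come close to the optimal surrogate risk. Section 4.3 replaces that assumption by a direct bound on wrong decisions, uniform over calibrated losses satisfying (12). This uniformity is what allows the loss to depend arbitrarily on $n$.

## 5 Conclusion

The double hinge loss satisfies (12) for every $q\in(p_+,1)$. The proof of Theorem 3 therefore applies to it with $\gamma=\log^{-2}n$. In dimension $d\ge16\log n$, its worst-case excess risk over $\mathcal P$ is at least a negative power of $\log n$, for every continuous kernel and every regularization.

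In the dimensions covered by Theorem 1, other convex losses reach any rate $n^{-o(1)}$ with vanishing overhead. No machine of the kind considered here can go further without a constant overhead. For small $a$, the rate $n^{-a}$ costs an overhead of order $a^2$ with a reject option, and of order $a$ without one.

These are worst-case statements: the hard distributions have finite support, and depend on $n$ and on the machine. We count nonzero dual variables, so compression after training is a separate matter. The lower bound does not cover nonconvex losses, separate scores for prediction and rejection, or hyper-parameters selected from the data. The constant in the exponent remains undetermined, as does the exact power of $\log n$ without condition (11).
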